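# Shared randomness and the limits of robust cooperative communication

Claude

*Autonomous unpublished manuscript*

## Abstract

In optimal transport models of cooperative communication, probabilistic agents are stable but ambiguous, while greedy agents are unambiguous but unstable. We ask whether any model can be both effective and robust, and show that the answer depends on how much randomness the agents share. Consider $n$ hypotheses and $n$ data with uniform priors, a teacher who uses only consistent data, and agents whose plans may differ by a sufficiently small $\delta>0$ in total variation. With $b$ shared random bits, the best worst-case cooperative index is $\Theta(\min\{1,2^b/n\})$. In particular, every model without shared randomness falls to chance somewhere. With $\log_2 n+O(\log(1/\delta))$ bits, a protocol tuned to $\delta$ follows the teacher's Sinkhorn plan exactly and has index $1-O(\delta^{1/5})$, for every matrix and every $n$. For $n\ge1/\delta$, a loss of order $\sqrt\delta$ is unavoidable. The main tool is a dimension-free correlated sampling theorem for matchings with prescribed marginals, which holds for all finite plans and arbitrary positive priors on hypotheses.

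## 1 Introduction

Theories of teaching, pragmatic language and human-robot interaction explain successful communication by common ground. Since no two agents hold exactly the same beliefs, these theories must also explain why communication survives small disagreements.

Wang, Wang, Paranamana and Shafto [2020] made this question mathematical by identifying cooperative plans with solutions of entropy regularized optimal transport. They proved that these plans depend continuously on the common ground. They also found a tension. Probabilistic plans can leave the learner guessing, and the greedy plans that remove the ambiguity can be ruined by arbitrarily small perturbations. Their analysis concerns one family of models, and their continuity theorem gives no bound that is uniform in the size of the problem. It leaves open whether the tension belongs to these models or to communication itself.

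We answer this question for all models at once. Section 2 formulates communication protocols in which the agents may observe a common random signal, independent of their beliefs and of the message. Section 3 proves three things about them.

- Without such a signal, every model that uses only consistent data performs at chance for some pair of arbitrarily close common grounds.
- With such a signal, the teacher can follow any prescribed plan exactly. A learner whose plan is within a known distance $\delta$ of hers then loses only $O(\delta^{1/5})$ relative to the best decoding that her plan permits, whatever the dimension.
- For square problems with uniform priors, the transition occurs at $\log_2 n$ shared bits, up to an additive term independent of $n$.

Section 4 works through a small example. Proofs of the theorems are in the Supplementary Text.

## 2 Cooperative communication as a problem of correlated sampling

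### 2.1 Background

Let $\mathcal D$ be a set of $m$ data and $\mathcal H$ a set of $n$ hypotheses. A **plan** is a joint distribution $A=(A_{dh})$ on $\mathcal D\times\mathcal H$ whose marginal $\mathbf c$ on $\mathcal H$ is positive. Write $A(d|h)=A_{dh}/c_h$. The **deviation** between two plans is $\delta(A,B)=\frac12\|A-B\|_1$.

**Sinkhorn plans.** Let $U(\mathbf r,\mathbf c)$ be the polytope of plans with marginals $\mathbf r$ and $\mathbf c$. The common ground consists of these two priors and a non-negative matrix $M$. Its Sinkhorn plan with greediness $\lambda$ minimizes, over $U(\mathbf r,\mathbf c)$, the relative entropy to the matrix $(M_{dh}^\lambda)$ [Cuturi, 2013; Wang et al., 2020]. Every member of $U(\mathbf r,\mathbf c)$ is its own Sinkhorn plan at $\lambda=1$.

**Correlated sampling.** Two parties with shared randomness can sample from distributions at total variation distance $\delta$ so that their samples differ with probability at most $2\delta$ [Broder, 1997; Kleinberg and Tardos, 2002; Holenstein, 2007]. Communication requires more. The agents need one sample for each hypothesis, and different hypotheses must receive different data.

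### 2.2 Protocols

**Framework.** The teacher holds a plan $A$ and the learner holds a plan $B$. Neither knows the other's plan. Both observe a random **seed** $\omega$, independent of $A$, $B$ and the target hypothesis $h\sim\mathbf c$. A **protocol** consists of the law of $\omega$, a teaching rule $T_\omega(d|h;A)$ and a learning rule $L_\omega(h|d;B)$. The rules are arbitrary conditional distributions, so they may use private randomness, labels and conventions fixed in advance. The protocol uses $b$ **shared bits** if $\omega$ takes at most $2^b$ values. Its **cooperative index** is the probability of a correct inference:

$$\mathrm{CI}(A,B)=\mathbb E\sum_{d,h}c_h\,T_\omega(d|h;A)\,L_\omega(h|d;B).$$

With a constant seed and a uniform prior, this is the index of Yang et al. [2018].

A protocol is **truthful** if $\mathbb E\,T_\omega(d|h;A)=0$ whenever $A_{dh}=0$. It is **faithful** if $\mathbb E\,T_\omega(d|h;A)=A(d|h)$ for all $d,h$. To an observer who does not see the seed, a faithful teacher's choice has exactly the distribution her plan prescribes. Our impossibility results assume only truthfulness, and our constructions are faithful.

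**Proposition 1.** *Every faithful protocol satisfies $\mathrm{CI}(A,B)\le \mathrm{CI}^*(A)$, where*

$$\mathrm{CI}^*(A)=\max\Big\{\sum_{d,h}c_hx_{dh}\;:\;0\le x_{dh}\le A(d|h),\ \ \sum_h x_{dh}\le1\text{ for all }d\Big\}.$$

Indeed, $x_{dh}=\mathbb E[T_\omega(d|h;A)L_\omega(h|d;B)]$ is feasible. If both priors are uniform and $m\ge n$, then $x_{dh}=A(d|h)$ is feasible, so $\mathrm{CI}^*(A)=1$.

### 2.3 Existing models as protocols

Sinkhorn reasoning, at any depth and any $\lambda$, gives a truthful protocol with no shared bits. So do its argmax versions. There are two obvious ways to add a seed. Applying correlated sampling separately to each hypothesis is stable, but it produces collisions. Sampling a permutation from a Birkhoff decomposition avoids collisions, but it is unstable in high dimension. Table 1 compares these options.

**Table 1:** Worst-case index for $n\times n$ plans with uniform priors, $\delta\le1/24$ and $n\ge1/\delta$.

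| Protocol | Shared bits | Index at deviation at most $\delta$ |
|---|---|---|
| Any truthful model without a seed | $0$ | at most $1/n$ (Theorem 2) |
| Separate correlated sampling | unlimited | at most $1-(1-1/n)^n$, at the uniform plan |
| Any exact Birkhoff decomposition | unlimited | at most $0.995$, however small $\delta$ is (Theorem 5) |
| This paper | $\log_2n+O(\log\frac1\delta)$ | at least $1-40\delta^{1/5}$ (Theorem 6) |

### 2.4 Connections to information theory and algorithms

Juba et al. [2011] use shared randomness to compress messages when the agents' priors differ, and Haramaty and Sudan [2014] study the deterministic version. There, robustness is obtained with longer messages. Here the data and their frequencies are prescribed, and there may be no spare data at all.

The closest sampling results concern subsets of size at most $k$. Naor et al. [2025] sample them with prescribed marginals and Lipschitz constant $O(\log k)$. Anari et al. [2026] reduce a constant bound to a spectral conjecture. Matchings obey two crossing families of constraints, and Theorem 5 shows that an exact, dimension-free Lipschitz bound is impossible for them. Algorithms for approximate matching with low sensitivity [Yoshida and Zhou, 2021; Kumabe and Yoshida, 2023] control the size or weight of the output, but not its marginals.

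## 3 Analyzing protocols for cooperative communication

### 3.1 Instability without shared randomness

**Theorem 2.** *Fix positive priors $\mathbf r,\mathbf c$ and a truthful protocol with $b$ shared bits. For every $\delta>0$ there are $A,B\in U(\mathbf r,\mathbf c)$ with $\delta(A,B)\le\delta$ and*

$$\mathrm{CI}(A,B)\le 2^b\max_h c_h .$$

When $b=0$, this is the success rate of a learner who ignores the teacher. The plans $A$ and $B$ may be read as the common ground matrices themselves, so the theorem covers every truthful way of turning common ground into behavior. Deeper reasoning, a different $\lambda$ or an agreed convention can only change where the failure occurs.

The proof uses Brouwer's theorem. Topological arguments play a similar role in lower bounds for replicable learning [Chase et al., 2023; Dixon et al., 2023].

### 3.2 Robustness with shared randomness

The following is the central result.

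**Theorem 3.** *For all finite $\mathcal D,\mathcal H$ and every $R\ge2$, there is a faithful protocol such that, for all plans $A$ and $B$,*

$$\mathrm{CI}(A,B)\ \ge\ \mathrm{CI}^*(A)-\frac3R-10\sqrt{R^3\,\delta(A,B)} .$$

*In particular, for each $\delta>0$ there is a faithful protocol with $\mathrm{CI}(A,B)\ge\mathrm{CI}^*(A)-13\,\delta^{1/5}$ whenever $\delta(A,B)\le\delta$.*

The constants do not depend on $m$, $n$ or the smallest entries of the plans. The agents may disagree about both priors and about which data are consistent with which hypotheses.

**The protocol.** The seed gives each pair $(d,h)$ an exponential waiting time whose rate is $A(d|h)$. Each pair also has a deterministic *bid* in $[0,R]$. Its weight is the bid minus the waiting time, multiplied by the prior $c_h$. Each hypothesis has in addition a rarely useful *exit*, which lets it withdraw from the competition for data. The teacher computes the maximum weight matching and sends the datum matched to her hypothesis. The learner computes the matching for $B$ and inverts it.

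The bids are chosen by convex duality so that the matching reproduces the plan as closely as possible. The exits keep chains of displaced hypotheses short. Randomly perturbed matchings and their convex duality are familiar tools [Mena et al., 2018; Berthet et al., 2020]. The new step is the dimension-free stability of the resulting sample.

**Corollary 4.** *Let $M$ and $M'$ have the same support, with $|\log(M_{dh}/M'_{dh})|\le\eta$ on it. Suppose this support carries some plan in $U(\mathbf r,\mathbf c)$, and let $A,B$ be the two Sinkhorn plans with parameter $\lambda$. Then $\delta(A,B)\le\lambda\eta/2$. Hence a faithful protocol tuned to $\lambda\eta>0$ achieves*

$$\mathrm{CI}(A,B)\ge\mathrm{CI}^*(A)-13(\lambda\eta)^{1/5}.$$

Effective communication therefore does not require greedy selection. With uniform priors and $m\ge n$, agents can keep $\lambda=1$ and still obtain an index close to $1$ when $\eta$ is small.

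### 3.3 The remaining trade-off

Shared randomness cannot make the loss linear in the deviation.

**Theorem 5.** *Let $0<\delta\le\epsilon\le1/24$ and $m=n\ge1/\delta$, and consider plans with uniform priors. If a truthful protocol has $\mathrm{CI}(A,A)\ge1-\epsilon$ for all $A$, then some pair with $\delta(A,B)\le\delta$ has*

$$\mathrm{CI}(A,B)\le1-\frac{\delta}{200\,\epsilon}.$$

Thus agents must accept a few errors under exact common ground if their loss is to vanish with $\delta$ in all dimensions. This is why the protocol of Theorem 3 has a parameter.

### 3.4 The amount of shared randomness

The seed in Theorem 3 is infinite. It can be shortened to about the length of one datum.

**Theorem 6.** *There is an absolute constant $C$ with the following property. For $0<\delta\le1/2$, on plans with a uniform prior over $\mathcal H$, there is a faithful protocol with at most $\log_2m+C\log_2(1/\delta)$ uniform shared bits such that*

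$$\mathrm{CI}(A,B)\ge\mathrm{CI}^*(A)-40\,\delta^{1/5}\qquad\text{whenever }\delta(A,B)\le\delta .$$

For square problems this matches Theorem 2. For $n\times n$ plans with uniform priors and an integer $b\ge0$, define

$$\mathcal C_n(b,\delta)=\sup_{\text{protocols}}\ \inf_{\delta(A,B)\le\delta}\mathrm{CI}(A,B),$$

where the supremum is over truthful protocols with $b$ shared bits.

**Theorem 7.** *There are absolute constants $c_0,C,\delta_0>0$ such that, for $0<\delta\le\delta_0$ and all $n$ and $b$,*

$$c_0\min\{1,2^b/n\}\ \le\ \mathcal C_n(b,\delta)\ \le\ \min\{1,2^b/n\}.$$

*If also $b\ge\log_2n+C\log_2(1/\delta)$ and $n\ge1/\delta$, then*

$$1-40\,\delta^{1/5}\ \le\ \mathcal C_n(b,\delta)\ \le\ 1-\sqrt\delta/15 .$$

*Both lower bounds are achieved by faithful protocols.*

## 4 An example

Let $A_t=\frac12\begin{pmatrix}t&1-t\\1-t&t\end{pmatrix}$. Suppose the teacher holds $A_t$ and the learner holds $A_{t'}$.

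Agents who sample independently from their plans have index $tt'+(1-t)(1-t')$, which is at chance when $t=1/2$. Greedy agents have index $0$ when $t<1/2<t'$. These are two forms of the failure in Theorem 2.

Now let the seed be uniform on $[0,1]$. Each agent uses the identity matching if the seed is below their own parameter, and the other matching otherwise. This protocol is faithful and has index $1-|t-t'|$. Theorem 3 extends this behavior to all plans, and Theorem 5 shows that the extension must lose a power of $\delta$.

## 5 Conclusions

The conflict between effectiveness and robustness is unavoidable, in the worst case, for truthful agents who randomize independently. A common random signal removes it up to a dimension-free power of the deviation, without changing the distribution of the teacher's choice. In square problems with uniform priors, about $\log_2n$ bits of such a signal are necessary and sufficient.

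We have not determined the optimal power of $\delta$, which lies between $1/5$ and $1/2$. The short seed is obtained by an existence argument, and we make no claim about running time. The exact seed length for non-uniform priors, or for $m$ much larger than $n$, also remains open.

## Broader Impact

These results are theoretical. They suggest that cooperating machines can become more reliable by sharing a seed. They also show that the frequencies of an agent's choices can greatly understate how much those choices convey, which matters when communication between systems is audited. Whether people use shared context in this way is an empirical question.

# Supplementary Text

## A Properties of auctions with exits

Fix $R\ge2$ and put $\Lambda=1+2R^2$.

**Definition.** An **auction** is a finite bipartite multigraph between hypotheses and **items**. The items are the data together with one private exit for each hypothesis. Each hypothesis $h$ has a scale $c_h>0$. Each edge $e=(d,h)$ has a rate $\rho_e>0$ and a bid $\theta_e\in[0,R]$, subject to two conditions:

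- the rates of the edges from any one hypothesis to data sum to at most $2$;
- each exit has a single edge, to its own hypothesis, with rate $R^{-2}$ and bid $R$.

The weights are

$$w_e=c_h(\theta_e-X_e),\qquad X_e\sim\mathrm{Exp}(\rho_e)\text{ independent}.$$

The total rate at a hypothesis is at most $9/4$. The distribution function and density of $w_e$ are

$$G_e(y)=\exp\Big(-\frac{\rho_e}{c_h}(c_h\theta_e-y)_+\Big),\qquad G_e'(y)=\frac{\rho_e}{c_h}\,G_e(y)\,\mathbf 1\{y<c_h\theta_e\}\le\frac{\rho_e}{c_h}.\tag{1}$$

Matchings may be partial. Almost surely distinct matchings have distinct weights, and we work on this event. Let $N$ be the heaviest matching and $W$ its weight. Every edge of $N$ has positive weight. A hypothesis **owns** the item to which $N$ matches it.

### A.1 The law of the optimality certificate

Conditioning on an optimal basis goes back to Karp [1987] and Dyer et al. [1986]. Mordant [2026] uses an exact change of variables to shortest-path duals for i.i.d. costs. We need a version for arbitrary rates and bids.

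Form a directed graph on the items and one extra vertex $\bot$. If $h$ owns $d$ through the edge $f$, draw

- an arc $d\to d'$ of length $w_f-w_e$ for each other edge $e=(d',h)$, and
- an arc $d\to\bot$ of length $w_f$.

The **sinks** are $\bot$ and the unmatched items. Along a cycle, or a path ending at a sink, we can move every owner to the next vertex, where moving to $\bot$ means becoming unmatched. The result is a matching whose weight is $W$ minus the length. So all such cycles and paths have positive length, and shortest paths to the sinks are unique.

Let the **price** $p_d$ be the distance from $d$ to the sinks. Call the shortest path the **branch** of $d$. The branches form a forest $\varphi$. Let $Z$ be the set of owners whose forest arc goes to $\bot$. Put $u_h=w_f-p_d$ if $h$ owns $d$ through $f$, and $u_h=0$ if $h$ is unmatched. Call an edge **tight** if it lies in $N$ or gives an arc of $\varphi$. Then

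$$u,p\ge0,\qquad w_e\le u_h+p_d\ \text{ for all } e=(d,h),\qquad W=\sum_hu_h+\sum_dp_d,\tag{2}$$

with equality in the middle exactly for tight edges. For matched $h$, these inequalities are the shortest-path inequalities. For unmatched $h$, if $w_e\ge p_d$, then shifting along the branch of $d$ and adding $e$ would give another matching of weight at least $W$. Each hypothesis has at most two tight edges.

If $d$ is deleted, the new optimum is obtained by shifting along its branch, and has weight $W-p_d$. To see this, consider the symmetric difference of the old and new optima. A component avoiding $d$ could be swapped between them, improving one of the two. So the difference is a single path starting at $d$, or is empty.

Write $\mathcal F=(N,Z,u,p)$ and $\kappa_e=\rho_e\mathbf 1\{u_h+p_d<c_h\theta_e\}$.

**Lemma A.1.** *Given $\mathcal F$, the forest chooses one edge outside $N$ at each matched hypothesis outside $Z$. Its law is proportional to the product of the chosen $\kappa_e$, restricted to acyclic choices. Given $\mathcal F$ and $\varphi$, the non-tight weights are independent, each with its original law conditioned on $w_e<u_h+p_d$.*

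*Proof.* Fix $N$, $Z$ and an acyclic $\varphi$. The free coordinates of $(u,p)$ are $p_d$ for matched items and $u_h$ for matched $h\notin Z$. These are positive, and all other coordinates vanish.

The tight weights determine the free coordinates one at a time, moving away from the sinks. First $u_h$ is either $0$ or the weight of its forest edge minus a known price. Then the price of the item owned by $h$ is the matched weight minus $u_h$. So the map from free coordinates to tight weights is linear with determinant $\pm1$.

Conversely, choose positive free coordinates, set each tight weight equal to $u_h+p_d$, and take every other weight strictly smaller than its $u_h+p_d$. Then $N$ is optimal by weak duality. With $p_\bot=0$, every arc $d\to d'$ has length at least $p_d-p_{d'}$, with equality exactly on $\varphi$. So, outside a null set, the construction above returns the chosen $(\mathcal F,\varphi)$.

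The only constraints on the non-tight weights are therefore their separate upper bounds, which proves the last assertion. Integrating them out and using (1), the density of $(\mathcal F,\varphi)$ is

$$\prod_{e}G_e(u_h+p_d)\prod_{e\text{ tight}}\frac{\kappa_e}{c_h}.$$

For fixed $\mathcal F$, only the factors $\kappa_e$ of the forest edges depend on $\varphi$. ∎

**Lemma A.2.** *For every edge $e=(d,h)$,*

$$\rho_e\,\mathbb E(c_h\theta_e-u_h-p_d)_+=c_h\,\mathbb P(e\text{ is tight}).$$

*Proof.* Let $Y=(c_h\theta_e-u_h-p_d)_+$. If $e$ is tight, then $c_hX_e=Y$. Otherwise, by Lemma A.1 and memorylessness, the conditional mean of $c_hX_e$ is $Y+c_h/\rho_e$. Hence $c_h/\rho_e=\mathbb EY+(c_h/\rho_e)\,\mathbb P(e\text{ is not tight})$. ∎

### A.2 Displacement chains are short

We use the theorem of Wilson [1996]. Consider a finite Markov chain with a set of roots reachable from every state. Choose a spanning forest directed to the roots with probability proportional to the product of its transition probabilities. This forest can be generated by successive loop-erased walks, each stopped at a root or at an earlier branch. The starting states may be chosen adaptively.

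**Lemma A.3.** *Given $\mathcal F$, the branch of any datum contains at most $\Lambda$ matched items in expectation. The same bound holds for the new part of a branch after other branches have been revealed.*

*Proof.* By Lemma A.1, Wilson's theorem applies to the chain with transition probabilities proportional to $\kappa_e$. Its roots are the unmatched items and the items owned by $Z$.

Suppose the chain is at a datum owned by $h\notin Z$. The exit of $h$ is unmatched, so it has price $0$. Also $u_h<c_hR$. Thus the exit edge has $\kappa_e=R^{-2}$, while the other edges at $h$ have total $\kappa$ at most $2$. So the chain stops at this exit with probability at least $1/\Lambda$, and otherwise moves to a datum. It therefore makes at most $\Lambda$ visits to matched items in expectation. Loop erasure and earlier stopping only reduce the count. ∎

For an edge $e$, let $N_e^+$ and $N_e^-$ be the heaviest matchings containing and avoiding $e$. Let $k_e$ be the number of hypotheses whose edge differs between them, and let $\Delta_e=w(N_e^+)-w(N_e^-)$.

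**Lemma A.4.** *For $e=(d,h)$ and $t>0$,*

$$\mathbb P(|\Delta_e|\le t)\le\frac{2t\rho_e}{c_h},\qquad \mathbb E\big[k_e\mathbf 1\{|\Delta_e|\le t\}\big]\le5R^2\cdot\frac{2t\rho_e}{c_h}.$$

*Proof.* Both $k_e$ and $\Delta_e-w_e$ are functions of the weights other than $w_e$. By the density bound in (1), it suffices to show that $\mathbb Ek_e\le5R^2$.

Remove $h$ and its exit. Let $N_0$ and $p$ be the optimum and prices of the remaining auction, and give the removed exit price $0$ and an empty branch. Then $N_e^+$ is $N_0$ shifted along the branch of $d$, together with $e$. Similarly, $N_e^-$ is either $N_0$, or $N_0$ shifted along the branch of $d'$ together with $e'$, where $e'=(d',h)\ne e$ maximizes $w_{e'}-p_{d'}$.

The choice of $d'$ depends only on $p$ and on the weights at $h$, and those weights are independent of the remaining auction. Lemma A.3 therefore applies to both branches. Hence $\mathbb Ek_e\le1+2\Lambda\le5R^2$. ∎

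### A.3 A stability inequality

**Lemma A.5.** *Consider two auctions with the same edges, rates and waiting times, but with scales $c^0,c^1$ and bids $\theta^0,\theta^1$. Let $w^0,w^1$ be their weights and $N^0,N^1$ their optima. Put $\underline c_h=\min(c^0_h,c^1_h)$, and assume $\sum_h\underline c_h\le1$. Then*

$$\Big(\sum_h\underline c_h\,\mathbb P(N^0\text{ and }N^1\text{ differ at }h)\Big)^2\le\frac{45}{4}R^2\;\mathbb E\big\langle w^1-w^0,\ \mathbf 1_{N^1}-\mathbf 1_{N^0}\big\rangle .$$

*Proof.* For $s\in[0,1]$ let $w^s=(1-s)w^0+sw^1$. Then $w_e^s=c_h^s(\theta_e^s-X_e)$, where $c^s=(1-s)c^0+sc^1$ and $\theta_e^s$ is a deterministic convex combination of $\theta^0_e$ and $\theta^1_e$. So each $w^s$ is the weight vector of an auction.

Almost surely, no three matchings have equal weight at any $s$. Indeed, three distinct $0/1$ vectors are affinely independent, so such a tie puts $w^s$ in a fixed subspace $V$ of codimension two. The waiting times would then lie in the image of $[0,1]\times V$ under the smooth map $(s,w)\mapsto(\theta^s_e-w_e/c_h^s)_e$, which is a null set.

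The optimum thus changes at finitely many times $s_j\in(0,1)$, and exactly two matchings are optimal at each. Let $K_j$ be the set of hypotheses whose edge changes at $s_j$. Let $\alpha_j>0$ be the jump at $s_j$ in the slope of the optimal value. These jumps telescope:

$$\sum_j\alpha_j=\langle w^1-w^0,\mathbf 1_{N^1}-\mathbf 1_{N^0}\rangle.\tag{3}$$

We count the changes by a Kac–Rice argument. Suppose $e$ enters or leaves the optimum at $s_j$. For $s$ near $s_j$, the matchings $N_e^\pm(s)$ are the two that tie at $s_j$. So $k_e(s)=|K_j|$ and $|\Delta_e(s)|=\alpha_j|s-s_j|$ there. It follows that

$$\sum_{j:\ e\text{ changes}}\frac{|K_j|}{\alpha_j}\le\liminf_{t\downarrow0}\frac1{2t}\int_0^1k_e(s)\,\mathbf 1\{|\Delta_e(s)|\le t\}\,ds .$$

By Fatou's lemma and Lemma A.4, the left side has expectation at most $5R^2\rho_e/\underline c_h$.

Write $\underline c(K)=\sum_{h\in K}\underline c_h$. We have $\underline c(K_j)^2\le|K_j|\sum_{h\in K_j}\underline c_h^2$, and each $h\in K_j$ has an edge that changes at $s_j$. Therefore

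$$\mathbb E\sum_j\frac{\underline c(K_j)^2}{\alpha_j}\le\sum_{e=(d,h)}\underline c_h^2\cdot\frac{5R^2\rho_e}{\underline c_h}\le\frac{45}4R^2.\tag{4}$$

A hypothesis at which $N^0$ and $N^1$ differ belongs to some $K_j$. The lemma follows by applying Cauchy–Schwarz to $\mathbb E\sum_j\underline c(K_j)$, using (3) and (4). ∎

### A.4 Rigidity

The next lemma is needed only for Theorem 6. It is an essential uniqueness property in the sense of Aldous [2001], uniform over all auctions.

**Lemma A.6.** *Suppose there are $n$ hypotheses and all scales equal $1$. For $0<\zeta\le1/2$ there is $\eta\in[(\zeta/R)^{C},\zeta]$, depending only on $\zeta$ and $R$ and with $C$ absolute, such that the following holds with probability at least $0.9$. Every matching of weight at least $W-\eta n$ differs from $N$ at no more than $\zeta n$ hypotheses.*

*Proof.* Put $s=1/(6\Lambda)$, $g=\zeta/200$ and $\ell=\lceil80\Lambda/\zeta\rceil$. The **slack** of an edge is $u_h+p_d-w_e$. The **cluster** of a matched datum is the set of matched data reachable from it along arcs whose edges have slack at most $s$.

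We first bound the clusters. Condition on $\mathcal F$. By Lemma A.1, we may give every edge outside $N$ an independent provisional slack, independent of $\varphi$, which is used if the edge is not in $\varphi$. By (1), this slack is at most $s$ with probability at most $\rho_es$.

Explore a cluster by revealing a branch, then the provisional slacks at its new owners. Start a further branch at the head of every arc whose provisional slack is at most $s$, and continue. Let $Y$ count the branches started and $Q$ the matched data found. Lemma A.3 gives $\mathbb EQ\le\Lambda\,\mathbb EY$, and the slack bound gives $\mathbb EY\le1+3s\,\mathbb EQ$. Hence $\mathbb EQ\le2\Lambda$.

Call $h$ **exceptional** if some edge at $h$ has $|\Delta_e|\le g$, or if $h$ owns a datum whose cluster has more than $\ell$ elements. By Lemma A.4, the expected number of exceptional hypotheses is at most $5gn+2\Lambda n/\ell\le\zeta n/20$. So with probability at least $0.9$ there are at most $\zeta n/2$ of them.

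Now let $N'$ have weight at least $W-\eta n$. Its loss is the sum of the positive losses of the components of $N\triangle N'$. If a component has loss at most $g$, all its hypotheses are exceptional. There are at most $\eta n/g$ other components.

By (2), the total slack of $N'$ is at most $\eta n$. So at most $\eta n/s$ of its edges have slack above $s$. Deleting those edges cuts the other components into at most $\eta n(1/g+1/s)$ alternating paths or cycles. In each piece, every hypothesis except possibly the first owns a datum. These data lie in order on a directed path whose edges have slack at most $s$. Thus all but at most $\ell+1$ hypotheses of the piece are exceptional.

In total, $N$ and $N'$ differ at no more than $\zeta n/2+(\ell+1)(1/g+1/s)\eta n$ hypotheses. Choose $\eta$ so that the second term equals $\zeta n/2$. ∎

## B Proofs of the theorems

### B.1 Proof of Theorem 2

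Triangulate $U=U(\mathbf r,\mathbf c)$ so that any two plans in one simplex have deviation at most $\delta$. At each vertex $A$ of the triangulation, define the matrix $\bar T(A)_{dh}=\mathbb E\,T_\omega(d|h;A)$. Extend $\bar T$ affinely over each simplex.

The map $\bar T$ is continuous, and its columns are probability vectors. If $B_{dh}=0$, then the same entry vanishes at every vertex of the smallest simplex containing $B$. Truthfulness then gives $\bar T(B)_{dh}=0$.

By Brouwer's theorem, the map sending $B$ to the Euclidean projection of $B-\bar T(B)$ onto $U$ has a fixed point $B$. This $B$ minimizes the linear function $\langle\bar T(B),\cdot\rangle$ over $U$. By linear programming duality, there are numbers $a_d,a'_h$ with $\bar T(B)_{dh}\ge a_d+a'_h$, and with equality where $B_{dh}>0$. Since $\bar T(B)$ is non-negative and vanishes where $B$ does,

$$\bar T(B)_{dh}=(a_d+a'_h)_+\qquad\text{for all }d,h.$$

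The equation $\sum_d(a_d+y)_+=1$ has only one solution $y$. So all the $a'_h$ are equal, and every column of $\bar T(B)$ is the same probability vector $q$.

Write $B=\sum_i\beta_iA_i$ as a convex combination of the vertices of its simplex. For each seed value $\omega$,

$$\mathbb P(\omega)\sum_i\beta_i\,T_\omega(d|h;A_i)\le q_d ,$$

because the left sides sum to $q_d$ over $\omega$. Consequently,

$$\sum_i\beta_i\,\mathrm{CI}(A_i,B)\le\sum_\omega\sum_dq_d\sum_hc_hL_\omega(h|d;B)\le2^b\max_hc_h .$$

Some $A_i$ therefore satisfies the theorem. ∎

### B.2 Proof of Theorem 3

**The seed.** For each pair $(d,h)$, the seed contains a unit-rate Poisson process on $[0,\infty)\times[0,1]$. For each $h$, it contains an exit time with law $\mathrm{Exp}(R^{-2})$. All of these are independent.

Given a plan $A$, form an auction with scales $c_h$ and one edge $e=(d,h)$ of rate $\rho_e=A(d|h)$ for each positive entry. The waiting time of $e$ is the time of the first point of its process with height at most $\rho_e$.

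**The bids.** Regard $F(\theta)=\mathbb EW$ as a function of the bids on edges to data. It is convex. Since the optimum is almost surely unique, it is differentiable, with $\partial F/\partial\theta_e=c_hx_e$, where $x_e=\mathbb P(e\in N)$. For each $A$, fix a maximizer $\theta^A$ of

$$\sum_ec_h\rho_e\theta_e-F(\theta)\qquad\text{subject to }0\le\theta_e\le R .$$

The first-order conditions give $x_e\le\rho_e$ if $\theta_e^A>0$, and $x_e\ge\rho_e$ if $\theta_e^A<R$. An edge with bid $0$ is never used. Hence

$$x_e\le A(d|h)\ \text{ always},\qquad x_e=A(d|h)\ \text{ if }\theta_e^A<R.\tag{5}$$

**The rules.** Let $\sigma_A(h)$ be the datum matched to $h$. It is undefined if $h$ is unmatched or takes its exit. The teacher sends $\sigma_A(h)$ when it is defined. Otherwise she privately draws $d$ with probability proportional to $A(d|h)-x_{dh}$. By (5), this rule is well defined and faithful.

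The learner answers $\sigma_B^{-1}(d)$ when it exists, and arbitrarily otherwise. Treating "undefined" as a value, we obtain

$$\mathrm{CI}(A,B)\ge\sum_hc_h\,\mathbb P\big(\sigma_A(h)=\sigma_B(h)\in\mathcal D\big)\ge\sum_ec_hx_e-\sum_hc_h\,\mathbb P\big(\sigma_A(h)\ne\sigma_B(h)\big).\tag{6}$$

**The first term.** Let $x^*$ attain $\mathrm{CI}^*(A)$, and write $\theta=\theta^A$. In this step all sums over $e$ run over edges to data. By (5), $(R-\theta_e)(x_e^*-x_e)\le0$ for every $e$, so

$$R\sum_ec_h(x_e^*-x_e)\le\sum_ec_h\theta_ex_e^*-\sum_ec_h\theta_ex_e .$$

The row and column sums of $x^*$ are at most $1$, and $x_e^*\le\rho_e$. By (2), Lemma A.2 and the bound of two tight edges per hypothesis,

$$\sum_ec_h\theta_ex_e^*\le\mathbb E\sum_ex_e^*(u_h+p_d)+\sum_e\rho_e\,\mathbb E(c_h\theta_e-u_h-p_d)_+\le F(\theta)+2 .$$

An exit time $X$ satisfies $\mathbb E(R-X)_+\le1/2$, so exits contribute at most $1/2$ to $F(\theta)$. Thus $\sum_ec_h\theta_ex_e\ge F(\theta)-1/2$. Combining these bounds,

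$$\sum_ec_hx_e\ge\mathrm{CI}^*(A)-3/R.\tag{7}$$

**The second term.** Write $\delta=\delta(A,B)$, and let $\mathbf c'$ be the hypothesis marginal of $B$. Then

$$\|\mathbf c-\mathbf c'\|_1\le2\delta,\qquad\sum_{d,h}c_h\,|A(d|h)-B(d|h)|\le\|A-B\|_1+\|\mathbf c-\mathbf c'\|_1\le4\delta.$$

We place both auctions on one multigraph. For each $(d,h)$, split its Poisson process into two strips. The heights below $\min\{A(d|h),B(d|h)\}$ give a **common** edge. The heights between this minimum and the corresponding maximum give an **extra** edge. Edges of rate zero are omitted. The waiting times are independent, and the rates from each hypothesis to data sum to at most $2$.

Auction $0$ has scales $\mathbf c$. It gives bid $\theta^A_{dh}$ to the edges whose strips lie below $A(d|h)$, and bid $0$ to the other edges to data. Auction $1$ is defined from $B$ in the same way. Their optima induce $\sigma_A$ and $\sigma_B$. To apply Lemma A.5, write

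$$w_e^1-w_e^0=c_h(\theta_e^1-\theta_e^0)+(c_h'-c_h)(\theta_e^1-X_e).$$

Edges of $N^0\cup N^1$ have $X_e<R$, and each hypothesis has at most two of them. So the second summand contributes at most $2R\|\mathbf c-\mathbf c'\|_1\le4R\delta$ to the inner product in Lemma A.5.

The first summand contributes $\sum_ec_h(\theta_e^1-\theta_e^0)(y_e^1-y_e^0)$ in expectation, where $y_e^i=\mathbb P(e\in N^i)$. The strip containing the first point of a Poisson process is independent of that point's time. So each strip below $A(d|h)$ has $y_e^0=\rho_ex_{dh}/A(d|h)$. By (5), such a strip has $y_e^0\le\rho_e$, with equality if $\theta_e^0<R$. The same holds for auction $1$. There are three kinds of edges.

- An exit edge has equal bids and contributes $0$.
- For a common edge, $\theta_e^0<\theta_e^1$ implies $y_e^0=\rho_e\ge y_e^1$, and symmetrically. Its contribution is at most $0$.
- An extra edge has bid $0$ and is never used in one of the two auctions. It contributes at most $c_hR\,|A(d|h)-B(d|h)|$.

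These contributions sum to at most $4R\delta$. So the expected inner product is at most $8R\delta$. Since $\sum_h(c_h-\underline c_h)\le\delta$, Lemma A.5 gives

$$\sum_hc_h\,\mathbb P\big(\sigma_A(h)\ne\sigma_B(h)\big)\le\sqrt{90R^3\delta}+\delta\le10\sqrt{R^3\delta}.\tag{8}$$

Equations (6)–(8) prove the first assertion. For the second, take $R=\delta^{-1/5}$. If this is less than $2$, the claimed bound is negative and any faithful protocol satisfies it. ∎

### B.3 Proof of Corollary 4

Let $S=(M_{dh}^\lambda)$ and $S'=((M'_{dh})^\lambda)$. If $A$ minimizes $D_{\rm KL}(\cdot\|S)$ over a convex set containing $B$, then $D_{\rm KL}(B\|S)\ge D_{\rm KL}(B\|A)+D_{\rm KL}(A\|S)$ [Csiszár, 1975]. Add the corresponding inequality for $S'$ and apply Pinsker's inequality:

$$4\,\delta(A,B)^2\le D_{\rm KL}(A\|B)+D_{\rm KL}(B\|A)\le\sum_{d,h}(B_{dh}-A_{dh})\log\frac{S'_{dh}}{S_{dh}}\le2\lambda\eta\,\delta(A,B).$$

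Now apply Theorem 3. ∎

### B.4 Proof of Theorem 5

Absorb all private randomness into the seed, so that both rules are deterministic given $\omega$. Let $k=\lfloor1/(24\epsilon)\rfloor$, so that $k\ge1/(48\epsilon)$. A **block** consists of two paths,

$$h_0\,d_1\,h_1\cdots d_k\,h_k\qquad\text{and}\qquad d_0'\,h_1'\,d_1'\cdots h_k'\,d_k' .$$

They can be closed into a cycle in two ways. The *straight* closure adds $h_0d_0'$ and $h_kd_k'$. The *crossed* closure adds $h_0d_k'$ and $h_kd_0'$.

A perfect matching of either cycle uses exactly one closing edge $h_id_j'$, and that edge determines the rest. We have $i=j$ for the straight closure and $i\ne j$ for the crossed one. So a straight and a crossed perfect matching differ in $i$ or in $j$. They therefore differ at every hypothesis of one of the two paths, which is at least $k$ hypotheses.

A block has $2k+1\le1/(8\epsilon)$ hypotheses, and $n\ge1/\epsilon$. So we can form $J\ge4\epsilon n$ disjoint blocks, and pair the leftover hypotheses with the leftover data. For a choice of closures $z\in\{0,1\}^J$, let $A_z$ put mass $1/(2n)$ on each cycle edge and $1/n$ on each leftover pair. Changing one closure causes deviation $1/n$.

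Call a block *clean for $z$* if all its hypotheses are decoded correctly when both agents hold $A_z$. On a clean block, the truthful teacher uses a perfect matching of the cycle, and the learner uses its inverse. For each $z$, the expected number of unclean blocks is at most $\epsilon n\le J/4$.

Choose $z$ uniformly. Obtain $z'$ by changing a uniformly random set $S$ of $\lfloor\delta n\rfloor$ closures. Then $\delta(A_z,A_{z'})\le\delta$, and $S$ is independent of each of $z$ and $z'$ separately. In expectation, at least half the blocks of $S$ are therefore clean for both. Each such block produces at least $k$ errors when the teacher holds $A_z$ and the learner holds $A_{z'}$. Thus

$$1-\mathbb E\,\mathrm{CI}(A_z,A_{z'})\ge\frac{\lfloor\delta n\rfloor\,k}{2n}\ge\frac{\delta}{192\,\epsilon},$$

and some pair $(z,z')$ satisfies the theorem. ∎

### B.5 Proof of Theorem 6

We subsample the seeds, as in Newman [1991]. A direct application would require about $mn$ seeds. Concentration within a single seed saves the factor $n$.

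We may assume $40\delta^{1/5}<1$, since otherwise a faithful protocol without a seed suffices. Use the construction of Section B.2 with $R=(3\delta)^{-1/5}$. The prior is uniform, so we may set all scales to $1$ without changing any matching. Take $\eta$ from Lemma A.6 with $\zeta=\delta$.

**Concentration within one seed.** The seed has $n$ independent coordinates, one per hypothesis. Fix plans $A,B$ and a statistic

$$f(\omega)=\frac1n\sum_hf_h\big(\sigma_A(h),\sigma_B(h)\big),\qquad0\le f_h\le1 .$$

Call $\omega$ *rigid* if the conclusion of Lemma A.6 holds for both plans. This has probability at least $0.8$.

Suppose $\omega$ is rigid and $\omega'$ differs from it on a set $I$ of at most $\eta n/(2R)$ coordinates. All weights are at most $R$, so $W(\omega')\ge W(\omega)-R|I|$. Delete from the optimum for $\omega'$ its edges at $I$. The result has weight at least $W(\omega)-2R|I|$ under $\omega$. By rigidity, each of $\sigma_A$ and $\sigma_B$ changes at no more than $\delta n+|I|\le2\delta n$ hypotheses. Hence $|f(\omega)-f(\omega')|\le4\delta$.

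In a product of $n$ probability spaces, the probability of lying at Hamming distance at least $t$ from a set $S$ is at most $e^{-t^2/n}/\mathbb P(S)$ [Talagrand, 1995, Proposition 2.1.1]. Apply this to the rigid seeds where $f$ is at most its median, and to those where it is at least its median. Both sets have probability at least $0.3$. With $\nu=(\eta/2R)^2$, we obtain

$$\mathbb P(|f-\operatorname{med}f|>4\delta)\le7e^{-\nu n}.$$

**Averaging over $K$ independent seeds.** Let $n_0=C_1/(\nu\delta)$, where $C_1$ is a large absolute constant. If $n\ge n_0$, then $7e^{-\nu n}\le\delta$, so $|\mathbb Ef-\operatorname{med}f|\le5\delta$. The probability that more than $\delta K$ of the seeds have $|f-\mathbb Ef|>9\delta$ is then at most

$$2^K(7e^{-\nu n})^{\delta K}\le e^{-\nu\delta Kn/2}.$$

If $n<n_0$, Hoeffding's inequality shows that the average differs from $\mathbb Ef$ by more than $\delta$ with probability at most $2e^{-2\delta^2Kn/n_0}$. In both cases, for an absolute constant $C_2$, the average of $f$ is within $10\delta$ of $\mathbb Ef$ except with probability

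$$2\exp(-\delta^{C_2}Kn).\tag{9}$$

**A union bound.** Taking an $\ell_1$-net of radius $\delta$ for each conditional distribution gives a set $\mathcal N$ of at most $(3/\delta)^{mn}$ plans. Every plan with uniform prior on $\mathcal H$ is within deviation $\delta$ of $\mathcal N$. Consider two families of statistics:

- for $A,B\in\mathcal N$, the fraction of hypotheses with $\sigma_A(h)=\sigma_B(h)\in\mathcal D$;
- for $A\in\mathcal N$ and $S\subseteq\mathcal D\times\mathcal H$, the quantity $\frac1n\sum_{(d,h)\in S}T_\omega(d|h;A)$.

All have the form considered above, and there are $\exp(O(mn\log(1/\delta)))$ of them. By (9), there is a list of $K\le m\delta^{-C}$ seeds, with $K$ a power of two, on which every average is within $10\delta$ of its mean.

**The protocol.** The new seed is a uniform entry of this list. The agents replace $A,B$ by nearest members $\hat A,\hat B$ of $\mathcal N$ and apply the rules of Section B.2.

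We have $\delta(\hat A,\hat B)\le3\delta$. Also $\mathrm{CI}^*(\hat A)\ge\mathrm{CI}^*(A)-\delta$, because $\min\{x^*_{dh},\hat A(d|h)\}$ is feasible for $\hat A$. By (6)–(8) and the first family of statistics, the success probability is at least

$$\mathrm{CI}^*(A)-13(3\delta)^{1/5}-11\delta .$$

By the second family, the joint law of the datum and hypothesis is within $11\delta$ of $A$. For each $h$, the teacher privately passes her datum through a maximal coupling from its conditional law to $A(\cdot|h)$. This makes the protocol exactly faithful, and it changes the datum with probability at most $11\delta$. The total loss is at most $13(3\delta)^{1/5}+22\delta\le40\delta^{1/5}$. ∎

### B.6 Proof of Theorem 7

The first upper bound is Theorem 2, and the second lower bound is Theorem 6.

For the first lower bound, let $\delta_0=80^{-5}$. Theorem 6 gives a faithful protocol with index at least $1/2$ at all deviations up to $\delta_0$. It uses $b_0$ uniform bits, where $2^{b_0}=O(n)$. This settles the case $b\ge b_0$. If $b<b_0$, the agents share the first $b$ bits and each draws the rest privately. The protocol remains faithful. The two seeds coincide with probability $2^{b-b_0}$, and given this event the seed is uniform. So the index is at least $2^{b-b_0-1}$.

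For the second upper bound, put $\epsilon=\sqrt\delta/15$, so that $\delta\le\epsilon\le1/24$. Either some plan has $\mathrm{CI}(A,A)<1-\epsilon$, or Theorem 5 gives a pair with error at least $\delta/(200\epsilon)\ge\sqrt\delta/15$. ∎
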